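# On the topological type of relaxation for evolution inclusions with time dependent convex subdifferentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an evolution inclusion governed by a time dependent convex subdifferential of compact type and a closed valued, Lipschitz, $L^2$-bounded perturbation. We prove that the solution set $S_c$ of the convexified problem is a point or a Hilbert cube, and that the original solution set $S$ is homotopy dense in it. If the perturbation has weakly closed values and some relaxed trajectory violates the original inclusion on every initial interval, then one homeomorphism carries $S_c$ onto $[-1,1]^{\mathbf N}$ and $S$ onto $(-1,1)^{\mathbf N}$. For systems in which each relaxed trajectory determines its forcing term, we find all the pairs $(S_c,S)$ that occur. We close with a parabolic control system.

*Keywords:* Convex subdifferential, evolution inclusion, relaxation, absolute retract, Hilbert cube, Z-set

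*Classification:* 34G25, 47H05, 57N20

## 1. Introduction.

Let $T=[0,b]$ and let $H$ be a separable Hilbert space. We compare the solution set $S\subseteq C(T,H)$ of

$$(*)\qquad -\dot x(t)\in\partial\phi(t,x(t))+F(t,x(t))\ \text{ a.e.},\qquad x(0)=x_0,$$

with the solution set $S_c$ of the problem $(*)_c$ in which $F$ is replaced by $\overline{\mathrm{conv}}\,F$.

Papageorgiou [14] asked how much is added by convexification, and proved that $S$ is dense in $S_c$ when $F$ has a Lipschitz parametrization. Density leaves a good deal open, since both the rationals and the irrationals are dense in an interval. We ask what the two spaces are, and in which ways the first can sit inside the second.

For subdifferential inclusions, Papageorgiou [15] later showed that $S$ is path connected when $F$ is Lipschitz. Papageorgiou–Papalini [16] showed that the solution set is an $R_\delta$-set when $F$ is convex valued and upper semicontinuous. More is known for $\phi=0$. There $S$ is a retract of the space of absolutely continuous functions (Bressan–Cellina–Fryszkowski [3]). Contractibility was studied by De Blasi–Pianigiani [10], dimension by Dzedzej–Gelman [11], and relaxation with a parameter by Fryszkowski–Rzeżuchowski [12]. When $S_c$ happens to be convex and infinite dimensional, it is a Hilbert cube by Keller's theorem (see [2]). To our knowledge the type of the pair $(S_c,S)$ has not been determined for nonlinear systems, even for $\phi=0$ and $H=\mathbf R^n$.

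Put $Q=[-1,1]^{\mathbf N}$ and $Q^\circ=(-1,1)^{\mathbf N}$. Assume that $\phi$ is as in [14] and that $F$ is closed valued, Lipschitz and $L^2$-bounded. We prove the following.

1. $S_c$ is a point or is homeomorphic to $Q$, and $S$ is a homotopy dense absolute retract in it (Theorems 3.2 and 4.1).
2. If $F$ has weakly closed values, then $S$ is a $G_\delta$-set. If moreover some member of $S_c$ solves $(*)$ on no initial interval, then $(S_c,S)\cong(Q,Q^\circ)$, and so $S\cong\ell^2$ (Theorems 4.2 and 5.1). Without weak closedness $S$ may be meagre.
3. Among the systems in which each relaxed trajectory determines its forcing term, the nontrivial pairs that occur are exactly the pairs $(Q,Q^\circ\cup A)$ with $A\subseteq Q$ closed. The set $A$ corresponds to the trajectories along which $F$ is already convex (Theorems 5.2 and 5.4).

The third result covers every single valued $\partial\phi$. For general multivalued $\partial\phi$ we do not obtain a complete list of pairs. In that case nearby trajectories may have unrelated forcing terms. Inequality (3.3) shows that these terms can nevertheless be averaged, and this gives access to the recognition theorems of infinite dimensional topology.

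## 2. Preliminaries.

Throughout, $x_0\in\operatorname{dom}\phi(0,\cdot)$ and the following two hypotheses hold. The first is that of Yotsutani [19], with the compactness condition used in [14].

$\underline{H(\phi)}$: $\phi:T\times H\to\mathbf R\cup\{+\infty\}$ satisfies

(1) each $\phi(t,\cdot)$ is proper, convex and l.s.c., and the sets $\{x:\|x\|^2+\phi(t,x)\le\lambda\}$ are compact;

(2) for every integer $n\ge1$ there are $K_n>0$, $g_n\in W^{1,q}(T)$ and $v_n\in BV(T)$ such that, whenever $t\le s$, $x\in\operatorname{dom}\phi(t,\cdot)$ and $\|x\|\le n$, some $\hat x$ satisfies
$$\|\hat x-x\|\le|g_n(s)-g_n(t)|(\phi(t,x)+K_n)^\alpha,\qquad \phi(s,\hat x)\le\phi(t,x)+|v_n(s)-v_n(t)|(\phi(t,x)+K_n).$$
Here $\alpha\in[0,1]$ and $q=\max\{2,1/(1-\alpha)\}$.

$\underline{H(F)}$: $F$ maps $T\times H$ into the nonempty closed subsets of $H$, and

(1) $F(\cdot,x)$ is measurable;

(2) the Hausdorff distance between $F(t,x)$ and $F(t,y)$ is at most $k(t)\|x-y\|$, with $k\in L^1_+$;

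(3) $\|v\|\le\psi(t)$ for all $v\in F(t,x)$, with $\psi\in L^2_+$.

Then $G=\overline{\mathrm{conv}}\,F$ also satisfies $H(F)$. The orientor fields of Theorem 5.2 of [14] satisfy $H(F)$ and have weakly compact values. We put $\kappa=e^{\|k\|_1}$.

Let $B(\psi)=\{h\in L^2(T,H):\|h(t)\|\le\psi(t)\text{ a.e.}\}$. Its weak topology is compact and metrizable. The $L^1$ and $L^2$ norms induce the same topology on it, which we call strong. We take the following facts from [19] and from the proofs of Theorems 3.1 and 4.1 of [14]. For $h\in B(\psi)$ the problem $-\dot x\in\partial\phi(t,x)+h$, $x(0)=x_0$, has a unique strong solution $p(h)$. The derivatives of these solutions are bounded in $L^2(T,H)$, and $p$ is continuous from the weak topology into $C(T,H)$.

For $x=p(h)$ and $y=p(f)$, monotonicity gives
$$\tfrac12\tfrac{d}{dt}\|x-y\|^2\le-(h-f,x-y)\quad\text{a.e.},\tag{2.1}$$
$$\|x(t)-y(t)\|\le\|x(s)-y(s)\|+\int_s^t\|h-f\|\qquad(s\le t).\tag{2.2}$$

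Let $P=\{h\in B(\psi):h(t)\in F(t,p(h)(t))\text{ a.e.}\}$, and define $P_c$ in the same way with $G$. Thus $S=p(P)$ and $S_c=p(P_c)$. Both $P$ and $P_c$ are strongly closed.

The set $P_c$ is also weakly closed. Indeed, if $h_n\in P_c$ tend weakly to $h$ and $x=p(h)$, then $\int_T d(h_n(t),G(t,x(t)))\,dt\to0$, and this integral is a convex continuous function of $h_n$. Hence $S_c$ is compact.

We use the following selection theorem of Bressan–Colombo [4].

**(BC)** Let $Y$ be a separable metric space and $\Phi$ a l.s.c. multifunction from $Y$ into the nonempty closed decomposable subsets of $L^1(T,H)$. Let $z\mapsto f_z\in L^1(T,H)$ and $z\mapsto a_z\in L^1(T)$ be continuous. If each $\Phi(z)$ contains some $v$ with $\|v(t)-f_z(t)\|<a_z(t)$ a.e., then $\Phi$ has a continuous selector with $\|v_z(t)-f_z(t)\|\le a_z(t)$ a.e.

We turn to topology. A subset $M$ of $X$ is *homotopy dense* if some homotopy $r:X\times[0,1]\to X$ starts at the identity and maps $X\times(0,1]$ into $M$. A homotopy dense subset of an absolute retract (AR) is an AR [17]. A closed subset $K$ of a compact AR $X$ is a *Z-set* if the identity of $X$ is a uniform limit of maps into $X\setminus K$. A *$\sigma$Z-set* is a countable union of Z-sets, and its compact subsets are Z-sets.

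We need Anderson's theorem $Q^\circ\cong\ell^2$ [1] and the following results (see [2], [6], [7], [13]).

**(T1)** (Toruńczyk [18].) A compact AR is homeomorphic to $Q$ if it has two selfmaps with disjoint images arbitrarily close to the identity.

**(T2)** A map from a compact metric space into $Q$ which embeds a closed subset $L$ onto a Z-set is a uniform limit of embeddings that agree with it on $L$.

**(T3)** Let $K$ be a Z-set of $Q$ contained in an open set $O$, and let $\varepsilon>0$. Every embedding of $K$ onto a Z-set that is close enough to the inclusion extends to a homeomorphism of $Q$ which is $\varepsilon$-close to the identity and equals the identity off $O$. Also, some homeomorphism of $Q$ carries $K$ into $Q^\circ$.

**(T4)** Let $M_1\subseteq M_2\subseteq\cdots$ be Z-sets of $Q$. Suppose that for all $m$ and $\varepsilon>0$ there is an embedding of $Q$ into some $M_n$ which fixes $M_m$ pointwise and is $\varepsilon$-close to the identity. Then every $\sigma$Z-set containing $\bigcup M_n$ is carried onto $Q\setminus Q^\circ$ by a homeomorphism of $Q$.

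**(T5)** If $O\subseteq Q$ is open and $\varepsilon:O\to(0,\infty)$ is continuous, there is a homeomorphism $\gamma:O\times Q\to O$ with $d(\gamma(z,v),z)<\varepsilon(z)$.

Let $X\cong Q$ and let $O\subseteq X$ be open. We say that a $\sigma$Z-set $D\subseteq O$ *absorbs in $O$* if, for all Z-sets $L\subseteq K\subseteq O$ with $L\subseteq D$, the inclusion of $K$ is a uniform limit of embeddings $K\to D$ that fix $L$ pointwise. It is known that $Q\setminus Q^\circ$ absorbs in $Q$ [13]. Hence $O\setminus Q^\circ$ absorbs in $O$ for every open $O\subseteq Q$.

The next lemma is the usual uniqueness theorem for absorbing sets, in the form we need.

**Lemma 2.1.** *If $D$ and $D'$ absorb in $O$, then some homeomorphism of $X$, equal to the identity off $O$, carries $D$ onto $D'$.*

PROOF: Consider pairs $(g,L)$ in which $g$ is a homeomorphism of $X$ equal to the identity off $O$, the set $L\subseteq D$ is compact, and $g(L)\subseteq D'$. Start from $(\mathrm{id},\emptyset)$.

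Given such a pair and a compact $K\subseteq D$, apply absorption by $D'$ to $g(L)\subseteq g(L\cup K)$, and then (T3). We get a pair $(g',L\cup K)$ with $g'=g$ on $L$, and with $g'$ and $g'^{-1}$ as close as we wish to $g$ and $g^{-1}$. The same argument for $g^{-1}$ makes $g(L)$ contain a given compact subset of $D'$.

Alternate the two steps along countable compact covers of $D$ and $D'$, with summable errors. The maps and their inverses converge uniformly, and the limit has the required properties. ∎

## 3. Continuous relaxation.

We start with a Filippov lemma with a parameter. The iteration is that of Colombo–Fryszkowski–Rzeżuchowski–Staicu [9].

**Lemma 3.1.** *Let $Y$ be a separable metric space, $h^0:Y\to B(\psi)$ strongly continuous and $\varepsilon:Y\to(0,\infty)$ continuous. Define the defect $\delta_z(t)=d\big(h^0_z(t),F(t,p(h^0_z)(t))\big)$. Then there is a strongly continuous $h:Y\to P$ with*
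$$\|h_z(t)-h^0_z(t)\|\le\delta_z(t)+\varepsilon(z)+\kappa k(t)\int_0^t(\delta_z+\varepsilon(z))\quad\text{a.e.},\tag{3.1}$$
$$\int_0^t\|h_z-h^0_z\|\le\kappa\int_0^t(\delta_z+\varepsilon(z))\qquad(t\in T).\tag{3.2}$$

PROOF: By (BC), choose successively strongly continuous maps $h^{n+1}$ such that $h^{n+1}_z(t)\in F(t,p(h^n_z)(t))$ and
$$a_n(t):=\|h^{n+1}_z(t)-h^n_z(t)\|\le d\big(h^n_z(t),F(t,p(h^n_z)(t))\big)+2^{-n-1}\varepsilon(z).$$
The continuity assumptions of (BC) follow from $H(F)(2)$ and (2.2).

Put $(Vf)(t)=k(t)\int_0^tf$. Then $a_0\le\delta_z+\varepsilon(z)/2$, and (2.2) gives $a_n\le Va_{n-1}+2^{-n-1}\varepsilon(z)$. Therefore $\sum a_n\le\sum_{n\ge0}V^n(\delta_z+\varepsilon(z))$. For $f\ge0$ and $n\ge1$,
$$(V^nf)(t)\le\frac{k(t)}{(n-1)!}\Big(\int_0^tk\Big)^{n-1}\int_0^tf .$$
So $h^n_z$ converges in $L^1$, locally uniformly in $z$, and the limit satisfies (3.1) and (3.2). It lies in $P$ because $F$ is Lipschitz with closed values. ∎

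In particular $S\ne\emptyset$. We also recover the relaxation theorem. Let $x=p(h)$ with $h\in P_c$. By [8] there are selectors $f_n$ of $F(\cdot,x(\cdot))$ that tend weakly to $h$. Then $p(f_n)\to x$, so the defects of $f_n$ tend to $0$ in $L^1$. By (3.2), $x\in\overline S$.

**Theorem 3.2.** *If $H(\phi)$ and $H(F)$ hold, then there is a continuous map $r:C(T,H)\times[0,1]\to S_c$ such that, with $\rho=d(z,S_c)+s$,*
$$\|r(z,s)-z\|_\infty\le\omega(\rho):=c(\rho+\sqrt\rho),$$
*where $c$ depends only on $\|k\|_1$ and $\|\psi\|_1$. On $Y=\{\rho>0\}$ we have $r=p\circ h$ with $h:Y\to P$ strongly continuous. In particular $S_c$ and $S$ are absolute retracts, and $S$ is homotopy dense in $S_c$.*

PROOF: Choose $h_i\in P$, $i\ge1$, such that the $x_i=p(h_i)$ are dense in $S_c$. The open sets $\{(z,s)\in Y:\|z-x_i\|_\infty<2\rho\}$ cover $Y$. Let $(\lambda_i)$ be a locally finite partition of unity subordinate to them.

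For $\zeta=(z,s)\in Y$ put $\bar h=\sum\lambda_i(\zeta)h_i$ and $\bar x=p(\bar h)$. Since $\sum\lambda_i(\bar h-h_i)=0$, inequality (2.1) gives
$$\frac12\frac d{dt}\sum_i\lambda_i\|\bar x-x_i\|^2\le-\sum_i\lambda_i(\bar h-h_i,\bar x-x_i)=-\sum_i\lambda_i(\bar h-h_i,z-x_i)\le4\rho\psi.\tag{3.3}$$
Hence $\|\bar x-z\|_\infty\le2\rho+(8\rho\|\psi\|_1)^{1/2}$.

Next we replace the average by rapid switching. For real $N\ge1$, let $m(\zeta,N)(t)=h_i(t)$ when the fractional part of $Nt$ lies in $\big[\sum_{j<i}\lambda_j(\zeta),\sum_{j\le i}\lambda_j(\zeta)\big)$. The map $m$ is strongly continuous.

If $\chi_i$ is the indicator of the set of times at which $h_i$ is used, then $|\int_I(\chi_i-\lambda_i)|\le1/N$ for every interval $I$. Locally only finitely many indices occur. So $m(\zeta,N)\to\bar h$ weakly as $N\to\infty$, locally uniformly in $\zeta$. The map $p$ is uniformly continuous on the weakly compact set $B(\psi)$. A second partition of unity therefore gives a continuous $N(\zeta)$ such that $h^0_\zeta=m(\zeta,N(\zeta))$ satisfies $\|p(h^0_\zeta)-\bar x\|_\infty\le\rho$.

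At almost every time, $h^0_\zeta(t)\in F(t,x_i(t))$ for some $i$ with $\lambda_i(\zeta)>0$. So the defect of $h^0_\zeta$ is at most $k(t)\big(5\rho+(8\rho\|\psi\|_1)^{1/2}\big)$. Lemma 3.1 with $\varepsilon=\rho/b$ yields $h:Y\to P$. By (3.2) and (2.2), $r=p\circ h$ satisfies the stated estimate on $Y$.

Put $r(z,0)=z$ for $z\in S_c$. The estimate shows that $r$ is continuous at these points as well. Thus $r(\cdot,0)$ retracts a Banach space onto $S_c$, and $r$ maps $S_c\times(0,1]$ into $S$. ∎

It follows that every closed subset of $S_c$ which misses $S$ is a Z-set.

## 4. The two solution sets.

Let $\eta(\tau)=\max\{\|x(t)-y(t)\|:x,y\in S_c,\ t\le\tau\}$. This function is continuous and nondecreasing, and $\eta(0)=0$. Call $t_*=\max\{\tau:\eta(\tau)=0\}$ the *branching time*. The set $S_c$ is a point exactly when $t_*=b$.

**Theorem 4.1.** *If $H(\phi)$ and $H(F)$ hold, then $S_c$ is a point or is homeomorphic to $Q$.*

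PROOF: Let $y=p(f)$ with $f\in P_c$, and let $\tau\in T$. Define $F^{y,\tau}(t,x)=\{f(t)\}$ for $t\le\tau$ and $F^{y,\tau}(t,x)=F(t,x)$ for $t>\tau$. This multifunction satisfies $H(F)$ with the same $k$ and $\psi$. Its relaxed solution set is
$$S_c(y,\tau)=\{x\in S_c:x=y\text{ on }[0,\tau]\}.$$

Given $x=p(h)$ with $h\in P_c$, let $h^0$ equal $f$ on $[0,\tau]$ and $h$ afterwards. By (2.2), $\|p(h^0)-x\|_\infty\le\eta(\tau)$. So the defect of $h^0$ relative to $\overline{\mathrm{conv}}\,F^{y,\tau}$ is at most $k(t)\eta(\tau)$. Lemma 3.1 gives $d(x,S_c(y,\tau))\le(1+\kappa\|k\|_1)\eta(\tau)$.

Theorem 3.2, applied to $F^{y,\tau}$, now provides a retraction $r_{y,\tau}:S_c\to S_c(y,\tau)$ with
$$\|r_{y,\tau}(x)-x\|_\infty\le\omega\big((1+\kappa\|k\|_1)\eta(\tau)\big).\tag{4.1}$$
The right side does not depend on $y$ and tends to $0$ as $\tau\downarrow t_*$.

Suppose $t_*<b$. For each $\tau>t_*$ there are $y_1,y_2\in S_c$ that differ on $[0,\tau]$. The maps $r_{y_1,\tau}$ and $r_{y_2,\tau}$ have disjoint images, so (T1) applies. ∎

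For the next result we introduce the hypothesis that a relaxed trajectory determines its forcing term.

$\underline{H(p)}$: $p$ is one-to-one on $P_c$.

It holds whenever the operators $\partial\phi(t,\cdot)$ are single valued.

**Theorem 4.2.** *If $H(\phi)$ and $H(F)$ hold, and either $F$ has weakly closed values or $H(p)$ holds, then $S$ is a dense $G_\delta$-subset of $S_c$ and $S_c\setminus S$ is a $\sigma$Z-set.*

PROOF: By Theorem 3.2 it suffices to show that $S$ is a $G_\delta$-set. A norm open subset of $L^2(T,H)$ is a countable union of closed balls. Hence every norm closed subset is a $G_\delta$-set for the weak topology.

Under $H(p)$, the map $p$ is a homeomorphism of the weakly compact set $P_c$ onto $S_c$, and $P$ is norm closed. This settles that case.

Now let the values of $F$ be weakly closed. The map $x\mapsto\dot x$ is continuous from $S_c$ into weak $L^2(T,H)$. So it suffices to show that $\{\dot x:x\in S\}$ is norm closed. Let $x_n=p(h_n)$ with $h_n\in P$, and let $\dot x_n$ converge in norm. Then $x_n\to x\in S_c$, and along a subsequence $\dot x_n\to\dot x$ a.e.

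Let $\Lambda(t)$ be the set of weak cluster points of $(h_n(t))$. It is nonempty for almost every $t$. Its graph is measurable, because for an orthonormal basis $(e_j)$ it is described by
$$\|w\|\le\psi(t),\qquad\liminf_n\sum_j2^{-j}|(h_n(t)-w,e_j)|=0 .$$
By Aumann's theorem $\Lambda$ has a measurable selector $h$. Weak closedness and $H(F)(2)$ give $h(t)\in F(t,x(t))$ a.e. Demiclosedness of $\partial\phi(t,\cdot)$ gives $-\dot x(t)-h(t)\in\partial\phi(t,x(t))$ a.e. Thus $x\in S$. ∎

**Remark.** The extra hypothesis cannot be omitted. Let $H=\ell^2$ with basis $(e_n)_{n\ge0}$, let $\phi$ be the indicator function of $\mathbf Re_0$, and let $x_0=0$. Take $F\equiv\{q_ne_0+e_n:n\ge1\}$, where $(q_n)$ enumerates the rationals in $(-1,1)$. This set is closed and bounded, and Theorem 5.1 of [14] applies to it.

Here $S_c$ consists of the scalar paths with $|\dot x|\le1$, and $S$ of those with $\dot x\in\mathbf Q\cap(-1,1)$ a.e. By Theorem 4.2 for $F\equiv\{\pm e_0\}$, the paths with $|\dot x|=1$ a.e. are residual in $S_c$. So $S$ is meagre.

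## 5. The relaxation pair.

We say that $y\in S_c$ *solves $(*)$ on an interval $I$* if $-\dot y\in\partial\phi(t,y)+h$ a.e. on $I$ for some measurable selector $h$ of $F(\cdot,y(\cdot))$.

**Theorem 5.1.** *Let the hypotheses of Theorem 4.2 hold. If $t_*<b$ and some $y\in S_c$ solves $(*)$ on no interval $[0,\tau]$ with $\tau>t_*$, then $(S_c,S)\cong(Q,Q^\circ)$. In particular $S\cong\ell^2$.*

PROOF: On $[0,t_*]$ the function $y$ agrees with a member of $S$, so it solves $(*)$ there. Solving $(*)$ is preserved under countable unions of intervals. Hence we can choose $b=\tau_0>\tau_1>\cdots$, tending to $t_*$, such that $y$ solves $(*)$ on none of the intervals $[\tau_n,\tau_{n-1}]$.

The compact sets $M_n=S_c(y,\tau_n)$ increase and miss $S$. So they are Z-sets in $S_c\cong Q$.

For $n\ge1$ apply Theorem 3.2 to $F^{y,\tau_n}$. It shows that the members of $M_n$ which solve $(*)$ on $[\tau_n,b]$ are homotopy dense in $M_n$. None of them lies in $M_{n-1}$. Thus $M_{n-1}$ is a nonempty Z-set in $M_n$. In particular $M_n$ is not a point, and $M_n\cong Q$ by Theorem 4.1.

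Fix $m$ and $\varepsilon>0$. By (4.1), for large $n>m$ the retraction $r_{y,\tau_n}$ is $\varepsilon/2$-close to the identity. It fixes $M_m$, which is a Z-set in $M_n$. By (T2) there is an embedding $S_c\to M_n$ that fixes $M_m$ and is $\varepsilon$-close to the identity. Since $S_c\setminus S$ is a $\sigma$Z-set containing $\bigcup M_n$, (T4) completes the proof. ∎

If some $y\in S_c$ solves $(*)$ on no interval $[0,\tau]$ with $\tau>0$, then $t_*=0$ and the theorem applies.

Under $H(p)$ we can describe the pair in all cases. Put
$$\Gamma=\{x\in S_c:F(t,x(t))\text{ is convex for a.e. }t\}.$$
Clearly $\Gamma\subseteq S$. The set $\Gamma$ is closed, since a closed Hausdorff limit of convex sets is convex.

**Theorem 5.2.** *If $H(\phi)$, $H(F)$ and $H(p)$ hold and $S_c$ is not a point, then for every homeomorphism $\Theta:S_c\to Q$ there is a homeomorphism $\Theta':S_c\to Q$ with*
$$\Theta'=\Theta\ \text{ on }\Gamma,\qquad\Theta'(S)=Q^\circ\cup\Theta(\Gamma).$$

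PROOF: Put $O=S_c\setminus\Gamma$ and $D=S_c\setminus S$. The set $O\setminus\Theta^{-1}(Q^\circ)$ absorbs in $O$. By Lemma 2.1 it suffices to show that the $\sigma$Z-set $D$ also absorbs in $O$.

Let $L\subseteq K\subseteq O$ be Z-sets with $L\subseteq D$, and let $0<\varepsilon<\min\{1,d(K,\Gamma)\}$. Distances to the empty set are taken to be $+\infty$. On the locally compact space $Y=K\setminus L$ put $\sigma(z)=\frac14\min\{\varepsilon,d(z,L)\}$.

Theorem 3.2 with $s=\min\{1,\omega^{-1}(\sigma(z))\}$ gives a strongly continuous $\bar h:Y\to P$ with $\|p(\bar h_z)-z\|_\infty\le\sigma(z)$. Let $\mathcal E$ be the set of strongly continuous maps $h:Y\to P_c$ at distance less than $1$ from $\bar h$ in the metric
$$\sup_{z\in Y}\|h_z-h'_z\|_1/\sigma(z).$$
It is open in a complete metric space, so it is a Baire space. For $h\in\mathcal E$ and $z\in Y$,
$$\|p(h_z)-z\|_\infty\le2\sigma(z),\qquad\text{hence }p(h_z)\notin L\cup\Gamma.\tag{5.1}$$

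Let $K_1,K_2\subseteq Y$ be disjoint compact sets. The conditions

(a) $h(K_1)\cap h(K_2)=\emptyset$,

(b) $h(K_1)\cap P=\emptyset$

define open subsets of $\mathcal E$. We show that both are dense, using one perturbation for the two cases.

*The perturbation.* Fix $h\in\mathcal E$. Take finitely many $w_j\in B(\psi)$, measurable sets $E_j\subseteq T$, and continuous functions $\chi_j:Y\to[0,1]$ with compact support, such that $\sum_j\chi_j(z)1_{E_j}(t)\le1$. Put
$$h^0_z=h_z+\sum_j\chi_j(z)1_{E_j}(w_j-h_z)\in B(\psi),\qquad\theta=\sup_z\|h^0_z-h_z\|_1 .$$
The defect $\delta_z$ of $h^0_z$ relative to $G$ satisfies $\|\delta_z\|_1\le(1+\|k\|_1)\theta$. It vanishes for $z$ outside the supports of the $\chi_j$.

Apply Lemma 3.1 to $G$, with error function $\theta'\sigma$ where $\theta'>0$. We obtain $\tilde h:Y\to P_c$. The function $\sigma$ is bounded below on the supports. So by (3.2), if the $\chi_j$ are kept fixed and $\theta,\theta'\to0$, then $\tilde h\to h$ in $\mathcal E$.

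*Density of* (a). All members of $P_c$ agree a.e. on $[0,t_*]$. Indeed, replacing one by another on that interval gives a member of $P_c$ with the same trajectory, and $H(p)$ applies.

For $\tau>t_*$ choose $w_1,w_2\in P_c$ that differ on $[0,\tau]$. Take $E_1=E_2=[0,\tau]$, and $\chi_j=1$ on $K_j$ with disjoint supports. Then $\theta\le2\int_{t_*}^\tau\psi$, which is small for $\tau$ near $t_*$. For $z\in K_j$ the defect vanishes on $[0,\tau]$, so (3.2) gives $\int_0^\tau\|\tilde h_z-w_j\|\le\kappa b\theta'$. Hence $\tilde h$ satisfies (a) for small $\theta'$.

*Density of* (b). Let $z_0\in K_1$ and $x=p(h_{z_0})$. By (5.1), $x\notin\Gamma$. So some member $w$ of a Castaing representation of $G(\cdot,x(\cdot))$ is not a selector of $F(\cdot,x(\cdot))$. There are then $a>0$ and a set $E'$ of positive measure on which $d(w(t),F(t,x(t)))\ge a$ and $k(t)\le1/a$. For $z$ near $z_0$ and $t\in E'$,
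$$d\big(w(t),F(t,p(h_z)(t))\big)\ge\tfrac34a,\qquad d\big(w(t),G(t,p(h_z)(t))\big)\le\tfrac14a.\tag{5.2}$$

Cover $K_1$ by finitely many such neighbourhoods $U_j$, with data $w_j,a_j,E'_j$. Choose pairwise disjoint sets $E_j\subseteq E'_j$ of positive measure. Let all the $\chi_j$ be one fixed function equal to $1$ on $K_1$. Shrinking the $E_j$ makes $\theta$ as small as we wish.

For $z\in K_1\cap U_j$ and almost every $t\in E_j$ we have $h^0_z(t)=w_j(t)$. By (3.1), (3.2) and (5.2),
$$\|\tilde h_z(t)-w_j(t)\|\le\tfrac14a_j+c'(\theta+\theta'),\qquad d\big(w_j(t),F(t,p(\tilde h_z)(t))\big)\ge\tfrac34a_j-c'(\theta+\theta'),$$
where $c'$ depends only on $b$, $\|k\|_1$ and the $a_j$. So $\tilde h_z\notin P$ when $\theta+\theta'$ is small. This proves that (b) is dense.

Countably many compact sets cover $Y$, and countably many disjoint compact pairs separate its points. By Baire's theorem some $h\in\mathcal E$ is one-to-one with values in $P_c\setminus P$. Define $e=p\circ h$ on $Y$ and $e=\mathrm{id}$ on $L$. By (5.1) and $H(p)$, the map $e:K\to D$ is continuous, one-to-one and $\varepsilon$-close to the inclusion. Thus $D$ absorbs in $O$. ∎

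**Corollary 5.3.** *Under the hypotheses of Theorem 5.2 the following are equivalent:* (i) $(S_c,S)\cong(Q,Q^\circ)$; (ii) $S\cong\ell^2$; (iii) *$\Gamma$ is a Z-set in $S_c$, possibly empty.*

PROOF: Anderson's theorem gives (i)⇒(ii).

Assume (ii). A compact subset of $\ell^2$ can be moved off another by an arbitrarily small translation. So for $s>0$ the map $r(\cdot,s):S_c\to S$ is a uniform limit of maps that miss $\Gamma$. Letting $s\to0$ gives (iii).

Assume (iii). By (T3) choose $\Theta$ with $\Theta(\Gamma)\subseteq Q^\circ$. Theorem 5.2 then gives (i). ∎

**Theorem 5.4.** *If $A\subseteq Q$ is closed, then there is a system satisfying $H(\phi)$, $H(F)$ and $H(p)$ with $(S_c,S)\cong(Q,Q^\circ\cup A)$.*

PROOF: Put $m(t)=(2^{-n}t^n)_{n\ge0}\in\ell^2$ and $R=\{\int_0^1u(t)m(t)\,dt:|u|\le1\}$. The integral determines $u$, by the Weierstrass theorem. By Keller's theorem, $R$ and the weak* unit ball $U$ of $L^\infty(1,2)$ are Hilbert cubes. Identify $Q$ with $R$, and put $a(\xi)=\min\{1,d(\xi,A)\}$ for $\xi\in\ell^2$.

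Take $T=[0,2]$, $H=\ell^2\times\mathbf R$ and $x_0=0$. Let $\phi$ be the indicator function of $\big(\prod_n[-2^{-n},2^{-n}]\big)\times\mathbf R$, and let
$$F(t,(\xi,\xi'))=\begin{cases}[-1,1]\,m(t)\times\{0\},&t\le1,\\ \{0\}\times\{-a(\xi),a(\xi)\},&t>1.\end{cases}$$
Hypotheses $H(\phi)$ and $H(F)$ hold. For $h\in P_c$ the path $-\int_0^th$ stays in $\operatorname{dom}\phi$, so it equals $p(h)$. Hence $H(p)$ holds.

We may therefore identify $S_c$ with $\{(\xi,v)\in R\times U:|v|\le a(\xi)\text{ a.e.}\}$, and $\Gamma$ with $A\times\{0\}$. By (T5) there is a homeomorphism $\gamma:(R\setminus A)\times U\to R\setminus A$ with $\|\gamma(\xi,v)-\xi\|<a(\xi)$. Put $\Theta(\xi,v)=\gamma(\xi,v/a(\xi))$ for $\xi\notin A$, and $\Theta(\xi,0)=\xi$ for $\xi\in A$. This is a continuous bijection of $S_c$ onto $R$ with $\Theta(\Gamma)=A$. Apply Theorem 5.2. ∎

**Remark.** The homeomorphisms cannot in general be made nonanticipative. Let $X_n$ be the set of paths starting at $0$ with velocity in an $n$-simplex $\Delta_n$, $n\ge1$. Together with the paths that use only the vertices, it forms a copy of $(Q,Q^\circ)$ by Corollary 5.3. Yet for $n\ne n'$ there is no homeomorphism $\Theta:X_n\to X_{n'}$ such that, for every $t$, two paths agree on $[0,t]$ exactly when their images do.

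To see this, fix $\lambda\in(0,1)$ and divide $T$ into $N$ equal periods. Two players build a path. The first extends it over the initial fraction $\lambda$ of each period, and the second over the rest. Call $x$ *defensible* if, for every neighbourhood of $x$, the second player can force the outcome into it for all large $N$. A homeomorphism as above transports strategies, so it preserves defensibility.

Let $v$ be the barycentre of $\Delta_n$. If $\lambda\le1/(n+1)$, the second player can answer a mean velocity $w$ with $(v-\lambda w)/(1-\lambda)\in\Delta_n$. So the path $tv$ is defensible. Conversely, let $x$ be defensible. The first player may use one vertex throughout, so every barycentric coordinate of $x(b)/b$ is at least $\lambda$. Hence a defensible path exists exactly when $\lambda\le1/(n+1)$, and this determines $n$.

## 6. Example.

Let $\Omega\subseteq\mathbf R^n$ be a bounded smooth domain. We take the parabolic operator of Section 6 of [14] and drive it by an on–off switch:
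$$(**)\quad\begin{cases}\dfrac{\partial x}{\partial t}-\displaystyle\sum_{i,j}\frac{\partial}{\partial z_j}\Big(a_{ij}(t,z)\frac{\partial x}{\partial z_i}\Big)+\beta(x)\ni g(t,z,x)+u(t)m(z),\\[2mm] x|_{T\times\partial\Omega}=0,\qquad x(0,\cdot)=x_0,\qquad u(t)\in\{0,1\}\ \text{ measurable}.\end{cases}$$

We make the following assumptions.

- The matrix $(a_{ij})$ is bounded, measurable, symmetric, uniformly elliptic and uniformly Lipschitz in $t$.
- $\beta=\partial j$, where $j:\mathbf R\to[0,+\infty]$ is convex and l.s.c. with $j(0)=0$.
- $g$ is bounded, measurable and uniformly Lipschitz in $x$.
- $m\in L^2(\Omega)$ is nonzero a.e.
- $x_0\in H^1_0(\Omega)$, $j(x_0)\in L^1(\Omega)$ and $x_0\ne0$.

On $H=L^2(\Omega)$ put
$$\phi(t,x)=\frac12\sum_{i,j}\int_\Omega a_{ij}\,\partial_ix\,\partial_jx+\int_\Omega j(x)$$
for $x\in H_0^1(\Omega)$, and $\phi(t,x)=+\infty$ otherwise. Then $H(\phi)$ holds, as in [14]. Every element of $\partial\phi(t,x)$ is the elliptic term plus an $L^2$ selector of $\beta(x(\cdot))$ (see [5]). The field $F(t,x)=-g(t,\cdot,x(\cdot))-\{0,m\}$ satisfies $H(F)$ and has compact values. Hypothesis $H(p)$ may fail, because $\beta$ may be multivalued.

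Let $y$ be the relaxed trajectory with $u\equiv\frac12$. Suppose that it solves $(**)$ on some $[0,\tau]$ with $\tau>0$. Then for almost every $t\le\tau$ the set $\partial\phi(t,y(t))$ contains two elements that differ by $m/2$. So for almost every $z$, the value $y(t,z)$ lies in the countable set where $\beta$ is multivalued.

The gradient of a Sobolev function vanishes a.e. on each of its level sets. Hence $\nabla y(t)=0$, and so $y(t)=0$ for almost every $t\le\tau$. This contradicts $x_0\ne0$.

Theorem 5.1 therefore applies, in every space dimension and for every such $\beta$. One homeomorphism carries the relaxed trajectories of $(**)$ onto $[-1,1]^{\mathbf N}$ and the on–off trajectories onto $(-1,1)^{\mathbf N}$.
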